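# Nonparametric estimation of the conditional tail index under censoring of unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tail index $\gamma_1(x)$ of a heavy-tailed variable observed with a covariate and under right censoring, when the variable and its censoring time are dependent in an unknown way. In place of independence, we assume that along a segment from $x_0$ to $x$ the covariate changes neither the censoring distribution nor the copula. Under smoothness, second-order and bandwidth conditions, we construct a moving-window estimator of $\gamma_1(x)/\gamma_1(x_0)$ and prove its asymptotic normality. No model is needed for the copula, and the proportion of uncensored extremes may tend to zero. If censoring is asymptotically uninformative at the single point $x_0$, we obtain an asymptotically normal estimator of $\gamma_1(x)$ itself. Without such a condition, a constant factor is in general unidentifiable. Polynomial rates are obtained for Pareto margins joined by Gaussian or Clayton copulas.

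**Keywords:** Dependent censoring, conditional extreme value index, heavy-tailed distribution, moving window, exclusion restriction, identifiability.

## 1. Introduction

Consider a positive random variable $Y$, such as a survival time or the cost of a claim, whose distribution given a covariate $X=x$ is heavy-tailed with index $\gamma_1(x)$. Extrapolation beyond the data requires an estimate of this index. Often one observes only $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$, where $C$ is a censoring variable. Ndao, Diop and Dupuy [12] combined the moving window of [7] with the weighting device of [2, 6]. They divide a local estimator of the tail index of $Z$ by the proportion of uncensored extremes in the window. Their main result (Theorem 4.1 of [12]) is the asymptotic normality of this ratio.

That result was extended to random covariates [13], to all domains of attraction [16] and to bias-corrected estimators [8]. Recent work on censored extremes treats Kaplan–Meier integrals [4], strong censoring [14] and heteroscedastic tails [3]. All these papers assume that $Y$ and $C$ are independent, given the covariate if there is one. This assumption cannot be checked from the data [18], and it matters. Stupfler [17] studied its failure for extreme value copulas. For a Gaussian copula with correlation $\varrho>0$ and equal Pareto margins, we shall see that the ratio of [12] targets $(1+\varrho)\gamma_1(x)$.

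Outside extreme value theory, dependent censoring is usually handled through a known or parametric copula [5, 19]. Another approach uses the variation of covariates to identify competing risks [1, 9, 10, 11]. We borrow two ideas from the latter: to exclude a covariate from one of the risks, and to differentiate the observed distribution with respect to that covariate. As far as we know, they have not been used to estimate a tail index.

In this paper, we obtain asymptotic normality as in [12] without independence and without a model for the dependence. We assume that along a segment from a reference point $x_0$ to $x$, the covariate acts on the distribution of $Y$ only. In other directions it may also act on the censoring and on the copula. Under smoothness and second-order conditions, and for suitable windows and deterministic thresholds, we prove three results.

- The ratio $\gamma_1(x)/\gamma_1(x_0)$ has an asymptotically normal estimator with an estimable variance. If the proportion of uncensored extremes stays away from zero, the rate is the square root of the smaller of the numbers of exceedances in the two end windows. This proportion may also vanish, at the cost of a slower rate.
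- If censoring is asymptotically uninformative at $x_0$, then $\gamma_1(x)$ itself is estimated at the same rate. The censoring at $x$ may be informative.
- Without a condition at $x_0$, the function $\gamma_1$ is in general identified only up to a constant factor.

The assumption on the segment is not made in [12]. Some such exchange is unavoidable: Section 5 shows that no estimator is consistent both in our model and in the whole model of [12].

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and applied to examples in Section 5. Section 6 discusses their limits. The proofs of the results of Section 4 are in the appendix.

## 2. Model and notations

Let $x_1,\dots,x_n$ be nonrandom points of a compact set $\mathcal X\subset\mathbb R^p$. Let $(Y_i,C_i)$, $i=1,\dots,n$, be independent pairs of positive variables, the $i$-th having the distribution of $(Y,C)$ given $X=x_i$. The two members of a pair may be dependent. We observe $(Z_i,\delta_i,x_i)$, where $Z_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$.

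For every $x'\in\mathcal X$, the distribution function $F(\cdot|x')$ of $Y$ is continuous, and $1-F(\cdot|x')$ is regularly varying with index $-1/\gamma_1(x')<0$. Put
$$q(\alpha,x')=F^{\leftarrow}(1-\alpha|x'),\qquad U=1-F(Y|X).$$
Given $X=x'$, the rank $U$ is uniform on $(0,1)$ and $Y=q(U,x')$ almost surely.

We work with $T=\log Z$. Its survival function and the density of its uncensored part are
$$S(t|x')=\mathbb P(T>t\mid X=x'),\qquad f(t|x')\,dt=\mathbb P(T\in dt,\ \delta=1\mid X=x').$$
Both are determined by the distribution of the observations. The Hill-type estimator of [12] is an empirical version of $\int_u^\infty S\big/\int_u^\infty f$ for a large $u$, so it targets the limit of $S/f$. Under independence, $f/S$ is the hazard rate of $\log Y$. Under dependence it need not be.

Fix two distinct points $x_0$ and $x$ such that the segment $x(s)=x_0+s(x-x_0)$, $0\le s\le1$, lies in $\mathcal X$. Set
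$$\theta=\log\frac{\gamma_1(x)}{\gamma_1(x_0)}.$$
We write $a\lesssim b$ if $a/b$ is bounded by a constant, $a\asymp b$ if also $b\lesssim a$, and $\xrightarrow{\mathcal D}$ for convergence in distribution.

## 3. The proposed estimators

### 3.1. Estimation of the ratio of two tail indices

The construction is motivated as follows. Keep $(U,C)$ fixed and move the covariate along the segment. A censored value of $T$ does not move. An uncensored one moves at speed $\partial_s\log q(U,x(s))$. In a Pareto-type tail this speed is nearly an affine function of $T$, with slope
$$b(s)=\frac{d}{ds}\log\gamma_1(x(s)).$$
Thus any change in the distribution of $T$ between neighbouring windows is due to the uncensored observations, whatever the dependence between $U$ and $C$. We recover the slope from two moments of this change, and then add up the slopes.

Choose an integer $J$ and a radius $h$. For $l=0,\dots,2J+1$, let $s_l=l/(2J+1)$ and let $W_l$ be the ball with centre $x(s_l)$ and radius $h$. Let $m_l$ be the number of design points in $W_l$, and let $\mathbb P_l$ denote the average over the corresponding observations.

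Fix $\ell>0$ and choose nonrandom thresholds $u_1,\dots,u_J$. Define
$$\varphi_j(t)=\binom{1}{t-u_j}1_{\{u_j<t\le u_j+\ell\}},\qquad \Phi_j(t)=\int_{-\infty}^t\varphi_j(v)\,dv,$$
and
$$\hat A_j=\mathbb P_{2j}\big[\delta\,\varphi_j(T)\varphi_j(T)^\top\big],\qquad \hat d_j=(\mathbb P_{2j+1}-\mathbb P_{2j-1})\,\Phi_j(T).$$
With $e=(0,1)^\top$ and $\hat c_j=\hat A_j^{-1}e$ (zero if $\hat A_j$ is singular), our estimator of $\theta$ is
$$\hat\theta=\sum_{j=1}^J\hat c_j^\top\hat d_j.\tag{3.1}$$
The matrix $\hat A_j$ plays the part of the uncensored proportion in [12], but it is applied to an increment in the covariate. Weights and increments come from different windows, which makes them independent. The variance of $\hat\theta$ is estimated from the two ends of the chain:
$$\hat\sigma^2=\frac{\mathbb P_1\big[(\hat c_1^\top\Phi_1(T))^2\big]}{m_1}+\frac{\mathbb P_{2J+1}\big[(\hat c_J^\top\Phi_J(T))^2\big]}{m_{2J+1}}.$$

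### 3.2. Estimation of the conditional tail index

Given a positive estimator $\tilde\gamma$ of $\gamma_1(x_0)$, we put
$$\hat\gamma_1(x)=\tilde\gamma\,\exp(\hat\theta).\tag{3.2}$$
The estimator $\tilde\gamma$ may come from an external sample or from the window $W_0$, which (3.1) does not use. Our default is the Hill-type estimator of [12] with a deterministic threshold,
$$\tilde\gamma^{(H)}=\frac1{N_0}\sum_{x_i\in W_0}(T_i-u_1)_+,\qquad N_0=\sum_{x_i\in W_0}\delta_i1_{\{T_i>u_1\}},\tag{3.3}$$
with $\tilde\gamma^{(H)}=1$ if $N_0=0$.

## 4. Asymptotic results

We use the following conditions, in which $L\ge1$ and $t_0\ge1$ are constants.

**C1** The joint distribution of $(U,C)$ given $X=x(s)$ does not depend on $s\in[0,1]$.

**C2** The functions $s\mapsto\gamma_1(x(s))$ and $s\mapsto\log q(\alpha,x(s))$, $\alpha\in(0,1)$, are continuously differentiable. There are a continuous function $b_0$ and a nonincreasing function $\varepsilon$ tending to $0$ such that
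$$r(\alpha,s):=\partial_s\log q(\alpha,x(s))-b(s)\log q(\alpha,x(s))-b_0(s)$$
satisfies $|r(\alpha,s)|\le\varepsilon(t)$ whenever $\log q(\alpha,x(s))\ge t\ge t_0$.

**C3** For $t,t'\ge t_0$ and $x',x''$ in a neighbourhood of the segment, $S(\cdot|x')$ is absolutely continuous, $f$ is positive, and
$$L^{-1}\le-\partial_t\log S(t|x')\le L,\qquad \Big|\log\frac{f(t|x')}{f(t'|x')}\Big|\le L|t-t'|,$$
$$\Big|\log\frac{S(t|x')}{S(t|x'')}\Big|+\Big|\log\frac{f(t|x')}{f(t|x'')}\Big|\le Lt\,\|x'-x''\|.$$

Condition C1 replaces independence. It holds in the simulation design of [12], and it still holds there if independence is replaced by any fixed copula.

Condition C2 concerns $Y$ alone. For example, let $q(\alpha,x(s))=c(s)\alpha^{-\gamma_1(x(s))}e^{R(\alpha,s)}$, where $c>0$, $\gamma_1$ and $R$ are continuously differentiable in $s$, and $|R|+|\partial_sR|=O(\alpha^\beta)$ uniformly for some $\beta>0$. Then C2 holds with $r=\partial_sR-bR$ and an exponentially decreasing $\varepsilon$.

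Condition C3 bounds logarithmic derivatives of observable functions and does not ask them to converge. In particular, neither $C$ nor $Z$ needs to have a tail index, and the proportion of uncensored extremes needs no limit.

The tuning parameters $h$, $J$ and $u_j$ depend on $n$. Let $m=\min_lm_l$ and
$$S_j=S(u_j|x(s_{2j})),\qquad f_j=f(u_j|x(s_{2j})),\qquad k_j=\frac{mf_j^2}{S_j}.$$
Up to constants, $k_j$ is the expected number of exceedances in a window times the square of the probability of being uncensored at the threshold. Put
$$k=\min(k_1,k_J),\quad \underline k=\min_jk_j,\quad \pi_n=\min_j\frac{f_j}{S_j},\quad \underline u=\min_ju_j,\quad \bar u=\max_ju_j.$$

**C4** The balls $W_l$ are disjoint, $m_l\le Lm$ and $|u_{j+1}-u_j|\le L\bar u/J$. As $n\to\infty$, we have $\underline u\to\infty$ and
$$\sqrt k\,\bar u^2\Big(\frac1J+\frac h{\pi_n}\Big)\to0,\qquad \frac{kJ}{\underline k^2}\to0,\qquad \sqrt k\,\varepsilon(\underline u)=O(1).$$

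Suppose that the $k_j$ are comparable, that $\pi_n$ is bounded below, and that $J\asymp1/h$. The first two requirements of the display then read $\sqrt k\,h\bar u^2\to0$ and $kh\to\infty$. Our main result follows.

**THEOREM 4.1.** *Assume C1–C4. There are numbers $B_n=O(\varepsilon(\underline u))$ and $\sigma_n\asymp k^{-1/2}$ such that $\hat\sigma/\sigma_n\to1$ in probability and*
$$\frac{\hat\theta-\theta-B_n}{\sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*Suppose moreover that $\tilde\gamma$ is independent of the observations in $W_1\cup W_{2J+1}$, and that $\{\log(\tilde\gamma/\gamma_1(x_0))-B_n^0\}/\sigma_{0,n}\xrightarrow{\mathcal D}\mathcal N(0,1)$ for some numbers $B^0_n$ and $\sigma_{0,n}>0$. Then*
$$\frac{\log\big(\hat\gamma_1(x)/\gamma_1(x)\big)-B_n-B_n^0}{(\sigma_n^2+\sigma_{0,n}^2)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

A limit theorem such as that of [12] is therefore needed at one covariate value only. For the estimator (3.3), the following condition provides it.

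**C5** $\displaystyle\varepsilon_0(t):=\sup_{t'\ge t}\Big|\frac{f(t'|x_0)}{S(t'|x_0)}-\frac1{\gamma_1(x_0)}\Big|\to0$ as $t\to\infty$.

This is what we mean by asymptotically uninformative censoring at $x_0$. Under independence it is the von Mises condition for $F(\cdot|x_0)$. Section 5 gives models in which it holds at $x_0$ and fails at $x$.

**COROLLARY 4.2.** *Assume C1–C5 and $\sqrt k\,\{\varepsilon(\underline u)+\varepsilon_0(u_1)\}\to0$. Take $\tilde\gamma=\tilde\gamma^{(H)}$ in (3.2). Then $\hat\sigma^2+1/N_0=O_P(1/k)$ and*
$$\Big(\hat\sigma^2+\frac1{N_0}\Big)^{-1/2}\log\frac{\hat\gamma_1(x)}{\gamma_1(x)}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

This gives confidence intervals for $\gamma_1(x)$ in which the copula does not appear. The part of the proof that concerns $\tilde\gamma^{(H)}$ uses neither C1 nor C2. At $x_0$ itself it gives the relative variance $1/N_0$ known for the Hill-type estimator under independence.

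The next result shows that C5 cannot simply be dropped. Under C1–C3 alone, the ratios are in general all that can be estimated.

**THEOREM 4.3.** *Assume C2 and C3. Suppose that the distribution of $(U,C)$ is the same at every point of $\mathcal X$, and that $\mathbb P(C<\inf_{x'}q(U,x'))>0$. For every $c>1$, there is a second model that satisfies C1–C3, gives the same distribution of $(Z,\delta)$ at every covariate value, and has conditional tail index $c\gamma_1(\cdot)$.*

## 5. Examples

### 5.1. Choice of the tuning parameters

Assume C1–C3, with $\varepsilon(t)=O(e^{-\tau t})$ for some $\tau>0$. Assume also that $m_l\asymp nh^p$ whenever $nh^p\to\infty$, as for a regular grid. Suppose that, uniformly in $s$,
$$S(t|x(s))=e^{-(\lambda(s)+o(1))t},\qquad \frac{f(t|x(s))}{S(t|x(s))}=e^{-(\omega(s)+o(1))t},\tag{5.1}$$
where $\lambda>0$ and $\omega\ge0$ are Lipschitz. Let $\nu=\lambda+2\omega$, $\bar\nu=\max\nu$ and $\Omega=\max(\omega/\nu)$. Take any
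$$0<\kappa<\Big(1+\frac p2+\frac{(1+p\Omega)\bar\nu}{2\tau}\Big)^{-1}.\tag{5.2}$$
For a small enough $\zeta\in(0,\kappa/2)$, the number $a=(1-\kappa-p\kappa/2-2p\zeta)/(1+p\Omega)$ exceeds $\kappa\bar\nu/(2\tau)$. Choose
$$J=\lceil n^{\kappa/2+\zeta}\rceil,\qquad h=n^{-(\kappa/2+\Omega a+2\zeta)},\qquad u_j=\frac{a\log n}{\nu(s_{2j})}.$$
Then $Jh\to0$, $m\asymp n^{\kappa+a}$, $\pi_n=n^{-\Omega a+o(1)}$, and $k_j=n^{\kappa+o(1)}$ uniformly in $j$. Hence C4 holds, after enlarging $L$, and $\sqrt k\,e^{-\tau\underline u}\to0$.

Theorem 4.1 thus gives a centred normal limit at the rate $n^{\kappa/2+o(1)}$. So does Corollary 4.2 if $\varepsilon_0(t)=O(e^{-\tau t})$. When $\omega=0$, (5.2) is the range that the usual requirements $\sqrt k\,h\to0$ and $\sqrt k\,e^{-\tau u}\to0$ allow for a single window at the least favourable point of the segment.

### 5.2. Three dependence structures

Let $\mathcal X$ be convex and $\gamma_1$ continuously differentiable. As in the simulations of [12], let $Y$ and $C$ have Pareto survival functions $y^{-a_1}$ and $y^{-a_2}$ for $y\ge1$, where $a_1=1/\gamma_1(x')$ and $a_2=1/\gamma_2$ is constant. We join them by a copula that does not depend on $x'$ and is unknown to the statistician. Then C1 and C2 hold with $\varepsilon=0$. It remains to check C3, (5.1) and C5.

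*Copulas with a positive $C^1$ density on $[0,1]^2$.* These include the independence and Frank copulas. Both $S$ and $f/a_1$ equal $e^{-(a_1+a_2)t}$ times a positive $C^1$ function of $(e^{-a_1t},e^{-a_2t})$, and the two functions agree at the origin. So C3 and (5.1) hold, and C5 holds at every point with an exponential rate.

*Clayton survival copula with parameter $\vartheta>0$.* With $D=e^{\vartheta a_1t}+e^{\vartheta a_2t}-1$, we have
$$S=D^{-1/\vartheta},\qquad f/S=a_1e^{\vartheta a_1t}/D.$$
Differentiation gives C3, and (5.1) holds with $\lambda=\max(a_1,a_2)$ and $\omega=\vartheta(a_2-a_1)_+$. If $\gamma_1(x_0)<\gamma_2$, then C5 holds with an exponential rate. If in addition $\gamma_1(x)>\gamma_2$, the uncensored proportion at $x$ tends to zero and $S/f\to\infty$ there. Nevertheless, $\hat\gamma_1(x)$ is asymptotically normal at a polynomial rate.

*Gaussian copula with correlation $\varrho\in(-1,1)$.* Let $\Psi$ be the standard normal survival function. Define $z_i$ by $\Psi(z_i)=e^{-a_it}$, and put
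$$v_1=\frac{z_2-\varrho z_1}{\sqrt{1-\varrho^2}},\qquad v_2=\frac{z_1-\varrho z_2}{\sqrt{1-\varrho^2}}.$$
The uncensored and censored parts of the distribution of $T$ have densities $f=a_1\Psi(z_1)\Psi(v_1)$ and $f^c=a_2\Psi(z_2)\Psi(v_2)$. We have $z_i\sim\sqrt{2a_it}$, $\partial_tz_i\sim a_i/z_i$ and $\nabla_{x'}z_1=O(\sqrt t)$. Also $-(\log\Psi)'(v)=v_++O(1)$. Therefore, uniformly in $x'$,
$$-\partial_t\log f\to\lambda_1:=a_1+\frac{(\sqrt{a_2}-\varrho\sqrt{a_1})_+^2}{1-\varrho^2},\qquad \nabla_{x'}\log f=O(t).$$
The same holds for $f^c$, with a limit $\lambda_2$ obtained by exchanging the indices. Since $S=\int_t^\infty(f+f^c)$, it follows that $S\asymp f+f^c$ and $\nabla_{x'}S=O(tS)$. This proves C3, and (5.1) with $\lambda=\min(\lambda_1,\lambda_2)$ and $\omega=\lambda_1-\lambda$.

Now let $\varrho>0$. If $\gamma_1(x_0)<\varrho^2\gamma_2$, then $\Psi(v_1)\to1$ exponentially fast at $x_0$. As $\int_t^\infty f\le S\le e^{-a_1t}$, C5 holds with an exponential rate.

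On the other hand, at points where $\varrho^2<\gamma_1/\gamma_2<\varrho^{-2}$ we have $\lambda_1=\lambda_2$. Mills' ratio and the identity $z_1^2+v_1^2=z_2^2+v_2^2$ give $f/f^c\sim a_1z_2v_2/(a_2z_1v_1)$, and so
$$\frac Sf\longrightarrow\gamma_1\,\frac{1-\varrho^2}{1-\varrho\sqrt{\gamma_1/\gamma_2}}>\gamma_1.\tag{5.3}$$
The estimator of [12] has the wrong target there. For $\gamma_1=\gamma_2$, that target is $(1+\varrho)\gamma_1$.

Finally, suppose that $\varrho^2<\gamma_1/\gamma_2<\varrho^{-2}$ on all of $\mathcal X$ and that $\gamma_1(x)\ne\gamma_1(x_0)$. Following Tsiatis [18], take independent variables whose logarithms have hazard rates $f/S$ and $f^c/S$. They are heavy-tailed and produce the same observations. The first has the tail index (5.3), which gives a different value of $\theta$. Hence no estimator, even of $\theta$, is consistent both under C1–C3 and throughout the independence model of [12].

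## 6. Discussion and perspectives

Applying the censoring weights to increments in the covariate yields asymptotically normal estimators under unknown dependence. The requirements, besides regularity, are C1 for ratios of tail indices and one reference point for the index itself.

There is a cost in variance when independence does hold. Consider independent Pareto variables, with $k_x$ expected exceedances in the last window, a proportion $p_x$ of them uncensored. As $\ell\to\infty$, the contribution of this window to $\sigma_n^2$ approaches
$$\frac{\mathbb E(\xi^2/2-\xi)^2}{k_xp_x^2}=\frac2{k_xp_x^2},$$
where $\xi$ is standard exponential. The relative variance of the Hill-type estimator of [12] is $1/(k_xp_x)$. We do not claim that our weights or our rates are optimal.

Our results are asymptotic, and the thresholds are deterministic. A data-driven choice of $h$, $J$ and $u_j$, the finite-sample behaviour of the estimators, and the estimation of extreme quantiles remain to be studied.

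## Appendix: proofs of theorems

**Proof of Theorem 4.1.** All bounds hold for large $n$, uniformly in $j$. Let $P_s$ denote expectation given $X=x(s)$. Put $\bar P_l=\mathbb E\,\mathbb P_l$, $\mathbb G_l=\mathbb P_l-\bar P_l$ and $\mathbb D_l=\bar P_l-P_{s_l}$.

Since $\underline k\le k$, C4 gives $J/\underline k\to0$, $\sqrt k/\underline k\to0$ and $k\to\infty$. Disjointness of the windows gives $Jh\lesssim1$. By C3, $f\le LS$, so that $\pi_n\le L$ and $mf_j\ge k_j/L$. Set
$$\mu=\frac{\bar u}J+\frac{h\bar u}{\pi_n},\qquad \eta^2=\frac1{\underline k}+h^2\bar u^2.$$
We have $Jh^2\bar u^2\lesssim h\bar u^2$ and $kJh^2\bar u^2/\underline k=(J/\underline k)(\sqrt k\,h\bar u)^2$. Hence C4 implies
$$\sqrt k\,\bar u\mu\to0,\qquad J\eta^2\to0,\qquad kJ\eta^2/\underline k\to0.\tag{A.1}$$

*Step 1: deterministic bounds.* Let $I_j=[u_j-1,u_j+\ell+1]$. Since $\bar u/J\to0$, C3 gives $f(t|x')\asymp f_j$ and $S(t|x')\asymp S_j$ for $t\in I_j$ and $\|x'-x(s_{2j})\|\lesssim1/J$. Define
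$$A_j(s)=P_s[\delta\varphi_j\varphi_j^\top]=\int_0^\ell\binom1w\binom1w^{\!\top}f(u_j+w|x(s))\,dw,\qquad A_j=A_j(s_{2j}).$$
Both eigenvalues of $A_j$ are of order $f_j$. By C3 and C4,
$$\|A_{j+1}-A_j\|\lesssim f_j\bar u/J,\qquad \|A_j(s)-A_j\|\lesssim f_j\bar u/J\quad(s_{2j-1}\le s\le s_{2j+1}).\tag{A.2}$$
Let $c_j=A_j^{-1}e$ and $g_j=c_j^\top\Phi_j$. Then $|c_j|\asymp1/f_j$ and $|c_{j+1}-c_j|\lesssim\bar u/(Jf_j)$. Write $V(g)=\int|g'|$. Since $\int|\varphi_{j+1}-\varphi_j|\lesssim|u_{j+1}-u_j|$, we get
$$V(g_j)\lesssim\frac1{f_j},\qquad V(g_{j+1}-g_j)\lesssim\frac{\bar u}{Jf_j}.\tag{A.3}$$

Let $g$ be absolutely continuous, with $g(-\infty)=0$ and $g'$ supported in $I_j$. The mean of $g(T)$ given $X=x'$ is $\int g'(t)S(t|x')\,dt$, and $|g(T)|\le V(g)1_{\{T>u_j-1\}}$. Thus, for $l=2j\pm1$,
$$|\mathbb D_lg|\lesssim h\bar uS_jV(g),\qquad \mathbb E(\mathbb G_lg)^2\lesssim S_jV(g)^2/m.\tag{A.4}$$
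We shall also use summation by parts. For any linear functionals $\Lambda_l$,
$$\sum_{j=1}^J(\Lambda_{2j+1}-\Lambda_{2j-1})g_j=\Lambda_{2J+1}g_J-\Lambda_1g_1-\sum_{j=1}^{J-1}\Lambda_{2j+1}(g_{j+1}-g_j).\tag{A.5}$$

*Step 2: the mean of the increments.* Take one pair $(U,C)$ with the distribution in C1. Put
$$Q(s)=\log q(U,x(s)),\qquad T(s)=\min(Q(s),\log C),\qquad \delta(s)=1_{\{Q(s)\le\log C\}}.$$
For every $s$, the pair $(T(s),\delta(s))$ is distributed as $(T,\delta)$ given $X=x(s)$. We have
$$\Phi_j(T(s))=\int_{-\infty}^{Q(s)}\varphi_j(t)1_{\{t\le\log C\}}\,dt.$$
The integrand is bounded and $Q$ is continuously differentiable. The substitution $t=Q(s)$ therefore gives
$$\Phi_j(T(s_{2j+1}))-\Phi_j(T(s_{2j-1}))=\int_{s_{2j-1}}^{s_{2j+1}}\delta(s)\varphi_j(T(s))Q'(s)\,ds.\tag{A.6}$$
This identity holds for each value of $(U,C)$, so the dependence between $U$ and $C$ plays no role in it.

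Where the integrand in (A.6) is nonzero, $Q(s)=T(s)\in(u_j,u_j+\ell]$. There, C2 yields
$$Q'(s)=\varphi_j(T(s))^\top\beta_j(s)+r(U,s),\qquad \beta_j(s)=\binom{b(s)u_j+b_0(s)}{b(s)},$$
with $|\beta_j(s)|\lesssim\bar u$ and $|r(U,s)|\le\varepsilon(\underline u)$. Let $d_j=(P_{s_{2j+1}}-P_{s_{2j-1}})\Phi_j$. By Fubini's theorem,
$$d_j=\int_{s_{2j-1}}^{s_{2j+1}}A_j(s)\beta_j(s)\,ds+r_j,\qquad |r_j|\lesssim f_j\varepsilon(\underline u)/J.$$
Define $B_n=\sum_jc_j^\top r_j$, which is $O(\varepsilon(\underline u))$. By (A.2), $c_j^\top A_j(s)\beta_j(s)=b(s)+O(\bar u^2/J)$. Since $\int_{s_1}^1b=\theta+O(1/J)$, we obtain
$$\sum_jc_j^\top d_j=\theta+B_n+O(\bar u^2/J).$$

Next, $\mathbb E\hat d_j-d_j=(\mathbb D_{2j+1}-\mathbb D_{2j-1})\Phi_j$. Apply (A.5) with $\Lambda_l=\mathbb D_l$, and bound each term by (A.3) and (A.4). This gives $\sum_jc_j^\top(\mathbb E\hat d_j-d_j)=O(h\bar u^2/\pi_n)$. Also $|d_j|\lesssim f_j\bar u/J$ and $|\mathbb E\hat d_j-d_j|\lesssim h\bar uS_j$. Hence
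$$\sum_jc_j^\top\mathbb E\hat d_j=\theta+B_n+O(\bar u\mu),\qquad |\mathbb E\hat d_j|\lesssim f_j\mu.\tag{A.7}$$

*Step 3: the weights.* Let $\Gamma_j=\hat A_j-A_j$. By C3, $\|\mathbb E\Gamma_j\|\lesssim f_jh\bar u$. The entries of $\Gamma_j$ have variances $O(f_j/m)$, so $\mathbb E\|\Gamma_j\|^2\lesssim f_j^2\eta^2$.

Let $E_j$ be the event that $\|\Gamma_j\|$ is at most half the smallest eigenvalue of $A_j$. Put $\tilde c_j=\hat c_j$ on $E_j$, and $\tilde c_j=c_j$ otherwise. By Markov's inequality, $\tilde c_j=\hat c_j$ for all $j$ with probability $1-O(J\eta^2)$, which tends to one.

Let $\Delta_j=\tilde c_j-c_j$. Then
$$|\Delta_j|\lesssim\|\Gamma_j\|/f_j^2,\qquad |\Delta_j+A_j^{-1}\Gamma_jc_j|\lesssim\|\Gamma_j\|^2/f_j^3.$$
On $E_j$ these bounds follow by expanding $(A_j+\Gamma_j)^{-1}$. Off $E_j$ they hold because $\Delta_j=0$ and $\|\Gamma_j\|\gtrsim f_j$. Consequently,
$$\mathbb E|\Delta_j|^2\lesssim\eta^2/f_j^2,\qquad |\mathbb E\Delta_j|\lesssim(h\bar u+\eta^2)/f_j.\tag{A.8}$$
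Each $\Delta_j$ depends only on the observations in $W_{2j}$.

*Step 4: linearization.* Let $\xi_j=\hat d_j-\mathbb E\hat d_j$. With probability tending to one,
$$\hat\theta=\sum_jc_j^\top\mathbb E\hat d_j+\sum_j\Delta_j^\top\mathbb E\hat d_j+\sum_j\Delta_j^\top\xi_j+\sum_jc_j^\top\xi_j.$$
The first sum is $\theta+B_n+o(k^{-1/2})$, by (A.7) and (A.1).

The second sum has independent terms. By (A.7) and (A.8), its mean is $O(J(h\bar u+\eta^2)\mu)=O(\bar u\mu)$ and its variance is $O(J\eta^2\mu^2)$. It is therefore $o_P(k^{-1/2})$.

In the third sum, the $\xi_j$ are centred and independent of all the $\Delta_j$. Moreover, $\xi_j$ and $\xi_{j'}$ are independent when $|j-j'|\ge2$. By (A.4) and (A.8), the second moment of this sum is at most
$$3\sum_j\mathbb E|\Delta_j|^2\,\mathbb E|\xi_j|^2\lesssim\sum_j\frac{\eta^2S_j}{mf_j^2}\le\frac{J\eta^2}{\underline k}=o(1/k).$$

To the fourth sum we apply (A.5) with $\Lambda_l=\mathbb G_l$. The interior terms are independent and centred. By (A.3) and (A.4), their total variance is $O(\bar u^2/(J\underline k))$. This is $o(1/k)$, because $\sqrt k\,\bar u^2/J\to0$ and $\sqrt k/\underline k\to0$. We have shown that
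$$\hat\theta-\theta-B_n=\mathbb G_{2J+1}g_J-\mathbb G_1g_1+o_P(k^{-1/2}).\tag{A.9}$$

*Step 5: the limit.* Let $\sigma_n^2$ be the variance of the leading term in (A.9), and let $(j,l)$ be $(1,1)$ or $(J,2J+1)$. By C3, each $T_i$ with $x_i\in W_l$ has a density $\gtrsim S_j$ on $(u_j,u_j+\ell)$. On that interval, $g_j(u_j+w)=c_j^\top(w,w^2/2)^\top$. The functions $1,w,w^2$ are linearly independent, so
$$\operatorname{Var}g_j(T_i)\gtrsim S_j\inf_{z\in\mathbb R}\int_0^\ell\{g_j(u_j+w)-z\}^2dw\gtrsim S_j|c_j|^2\asymp S_j/f_j^2.$$
Together with (A.4), this gives $\sigma_n^2\asymp1/k_1+1/k_J\asymp1/k$. The independent summands in (A.9) are bounded by a constant times $1/(mf_j)\lesssim1/k=o(\sigma_n)$. Lindeberg's theorem gives the first limit.

The entries of $\mathbb P_l[\Phi_j\Phi_j^\top]$ have means $O(S_j)$. Their variances are $O(S_j/m)=o(S_j^2)$, since $mS_j\ge k_j/L^2$. Moreover $\hat c_j-c_j=o_P(1/f_j)$. Finally, $\{\mathbb Eg_j(T_i)\}^2\lesssim S_j^2/f_j^2=o(S_j/f_j^2)$, because $\underline u\to\infty$. Hence $\hat\sigma^2=\sigma_n^2+o_P(1/k)$.

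For the last assertion, write
$$\log\frac{\hat\gamma_1(x)}{\gamma_1(x)}=\log\frac{\tilde\gamma}{\gamma_1(x_0)}+\hat\theta-\theta.$$
The leading term of (A.9) is independent of $\tilde\gamma$. The stated limit therefore holds along every subsequence on which $\sigma_n^2/(\sigma_n^2+\sigma_{0,n}^2)$ converges, and so along the whole sequence. $\square$

**Proof of Corollary 4.2.** Put $R_1=(T-u_1)_+$, $R_2=\delta1_{\{T>u_1\}}$, $M_i=\bar P_0R_i$ and $S_*=S(u_1|x_0)$. Below, integrals are over $(u_1,\infty)$, and $S$ and $f$ are evaluated at $x_0$.

By C3, $f(t)/L\le S(t)\le S_*e^{-(t-u_1)/L}$. Replacing $x_0$ by a point of $W_0$ changes $S(t)$ and $f(t)$ by a relative amount of at most $Lht\,e^{Lht}$. Since $hu_1\to0$, it changes $\int(t-u_1)^iS$ and $\int(t-u_1)^if$ by $O(hu_1S_*)$ for $i=0,1,2$. In particular,
$$M_1=\int S+O(hu_1S_*),\qquad M_2=\int f+O(hu_1S_*).$$
By C3 and C5, $M_1\asymp M_2\asymp S_*$ and $m_0M_2\asymp k_1\to\infty$. Also
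$$B_n^0:=\log\frac{M_1}{M_2\,\gamma_1(x_0)}=O(\varepsilon_0(u_1)+hu_1)=o(k^{-1/2}).$$

The ratios $\mathbb P_0R_i/M_i$ have mean one and variance $O(1/k_1)$. Hence $N_0/(m_0M_2)\to1$ in probability. With $R=R_1/M_1-R_2/M_2$, we also get
$$\log\frac{\tilde\gamma^{(H)}}{\gamma_1(x_0)}=B_n^0+\mathbb G_0R+O_P(1/k_1).$$
Uniformly over the observations in $W_0$, the mean of $R$ is $O(1)$, its third absolute moment is $O(S_*^{-2})$, and its second moment is
$$\frac{2\int(t-u_1)S}{M_1^2}-\frac{2\int(t-u_1)f}{M_1M_2}+\frac1{M_2}+o(1/S_*).$$
By C5, $f/M_2=(1+o(1))S/M_1$ uniformly on $(u_1,\infty)$, so the first two terms cancel up to $o(1/S_*)$. Lyapunov's theorem then gives $(m_0M_2)^{1/2}\,\mathbb G_0R\xrightarrow{\mathcal D}\mathcal N(0,1)$.

We may now apply Theorem 4.1 with $\sigma_{0,n}^2=1/(m_0M_2)\lesssim1/k$. Both $B_n$ and $B_n^0$ are $o(k^{-1/2})$, and $(\hat\sigma^2+1/N_0)/(\sigma_n^2+\sigma_{0,n}^2)\to1$ in probability. The result follows. $\square$

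**Proof of Theorem 4.3.** Let $E=\{C<\inf_{x'}q(U,x')\}$, and let $U'$ be uniform on $(0,1)$ and independent of $(U,C)$. Put $U^*=U(U')^c$ on $E$, and $U^*=U$ otherwise. In the second model, the pair at $x'$ is $(Y^*,C)$ with $Y^*=q(U^*,x')$.

On $E$ we have $Y^*\ge Y>C$, and off $E$ we have $Y^*=Y$. Thus $(Z,\delta)$ is unchanged at every $x'$, and C3 still holds.

The distribution function $\chi$ of $U^*$ is continuous and strictly increasing on $[0,1]$. As $\alpha\to0$, dominated convergence gives
$$\chi(\alpha)=\mathbb P(E^c,\,U\le\alpha)+\mathbb E\big[1_E\min\{1,(\alpha/U)^{1/c}\}\big]\sim\alpha^{1/c}\,\mathbb E\big[1_EU^{-1/c}\big].$$
The last expectation is positive, and it is finite because $c>1$. The survival function of $Y^*$ is $\chi(1-F(\cdot|x'))$. It is therefore continuous and regularly varying with index $-1/(c\gamma_1(x'))$.

The rank of $Y^*$ is $\chi(U^*)$, whose joint distribution with $C$ does not depend on $x'$. So C1 holds. The quantile function of $Y^*$ is $q(\chi^{-1}(\alpha),x')$, and $c\gamma_1$ has the same logarithmic derivative as $\gamma_1$. So C2 holds with the same $b$, $b_0$ and $\varepsilon$. $\square$

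## References

[1] J. H. Abbring and G. J. van den Berg. The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. Ser. B*, 65:701–710, 2003.

[2] J. Beirlant, A. Guillou, G. Dierckx, and A. Fils-Villetard. Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes*, 10:151–174, 2007.

[3] M. Bladt and T. Henningsen. Censored heteroscedastic extremes. arXiv:2608.09736, 2026.

[4] M. Bladt and I. Rodionov. Censored extreme value estimation. arXiv:2312.10499, 2023.

[5] C. Czado and I. Van Keilegom. Dependent censoring based on parametric copulas. *Biometrika*, 110:721–738, 2023.

[6] J. H. J. Einmahl, A. Fils-Villetard, and A. Guillou. Statistics of extremes under random censoring. *Bernoulli*, 14:207–227, 2008.

[7] L. Gardes and S. Girard. A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.*, 99:2368–2388, 2008.

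[8] Y. Goegebeur, A. Guillou, and J. Qin. Bias-corrected estimation for conditional Pareto-type distributions with random right censoring. *Extremes*, 22:459–498, 2019.

[9] J. J. Heckman and B. E. Honoré. The identifiability of the competing risks model. *Biometrika*, 76:325–330, 1989.

[10] M. Hiabu, S. M. S. Lo, and R. A. Wilke. Identifiability and estimation of the competing risks model under exclusion restrictions. *Statistica Neerlandica*, 2025.

[11] S. Lee and A. Lewbel. Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory*, 29:905–919, 2013.

[12] P. Ndao, A. Diop, and J.-F. Dupuy. Nonparametric estimation of the conditional tail index and extreme quantiles under random censoring. *Comput. Statist. Data Anal.*, 79:63–79, 2014.

[13] P. Ndao, A. Diop, and J.-F. Dupuy. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. *J. Statist. Plann. Inference*, 168:20–37, 2016.

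[14] A. Necir, N. E. Guesmia, and D. Meraghni. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650, 2026.

[15] is not used.

[16] G. Stupfler. Estimating the conditional extreme-value index under random right-censoring. *J. Multivariate Anal.*, 144:1–24, 2016.

[17] G. Stupfler. On the study of extremes with dependent random right-censoring. *Extremes*, 22:97–129, 2019.

[18] A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA*, 72:20–22, 1975.

[19] M. Zheng and J. P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82:127–138, 1995.
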